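# A Sharp Threshold for Tensor Robust PCA with the Learnable Transformed Tensor Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive tensor nuclear norm (ATNN) learns an $n_3\times r_3$ column-orthogonal transform together with the tensor. Tensor robust PCA with this penalty has been claimed to recover $\mu$-incoherent $n\times n\times n_3$ tensors up to tubal rank of order $n/(\mu\log^2 n)$. We show that the claim fails even on clean data. We then find the worst-case limit of the global minimizer, under the best choice of weight, for tensors whose frontal slices share incoherent $R$-dimensional row and column spaces. Assume a constant rate $\rho$ of randomly placed errors of arbitrary size, $R\ge4$, and $4\le r_3\le\min\{R^2,n_3-1\}$. The largest recoverable $R$ is then of order $n/(\mu\sqrt{r_3(n+n_3)})$. When $n_3\gg n$ and $1\ll r_3\ll R$, the threshold is sharp: the critical value of $\mu^2R^2r_3n_3/n^2$ is $(1-\rho)^2/\rho$ for random error signs, and $(1-\rho)(1-2\rho)^2/\rho$ for the worst fixed signs with $\rho<1/2$.

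## 1 Introduction

Videos and spectral images are often modeled as a low-rank tensor plus gross errors. Tensor robust principal component analysis (TRPCA) separates the two by minimizing a low-rank penalty plus $\lambda$ times the $\ell_1$ norm of the residual. A common penalty is the transformed tensor nuclear norm

$$\|\mathcal X\|_{L}=\sum_a\big\|(\mathcal X\times_3L^T)^{(a)}\big\|_*. \tag{1}$$

For matrices, exact recovery was proved in [2, 3] and extended to dense errors with random signs in [4]. For tensors, it was proved for the Fourier transform [5] and for other fixed orthogonal or unitary transforms [6, 7]. Later methods learn $L$ from the data [8, 9, 10]. The ATNN model of [1] minimizes jointly over the tensor and a column-orthogonal matrix (COM) $L\in\mathbb R^{n_3\times r_3}$; see also [11]. Theorem 2 of [1] states that this model keeps the guarantee of a fixed transform. Its proof treats the learned COM as if it were given in advance, and [1] leaves the role of $r_3$ open. We know of no earlier lower bound for the model.

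Table 1: Guarantees for TRPCA at a constant error rate. The last two columns concern the class of Definition 1, under the assumptions of the theorems cited.

| Result | [6] | Claim in [1] | Theorem 4(a) | Theorems 1 and 2 |
|---|---|---|---|---|
| Transform | Orthogonal | COM | COM | COM |
| Learned? | ✗ | ✓ | ✗ | ✓ |
| Order of $\mu R$ | $n/\log^2(nn_3)$ | $n/\log^2n$ | $\sqrt{nn_3}/r_3$ | $n/\sqrt{r_3(n+n_3)}$ |
| Status | Sufficient | False | Sufficient | **Optimal** |

How much can this model recover? The answer rests on three facts.

1) **A small weight lets the model invent a slice.** Adding one frontal slice can lower the learned penalty without raising the mode-3 rank. The $\ell_1$ price of that slice does not grow with $n_3$.

2) **A large weight lets the model fit the errors.** A column of $L$ can align with a corrupted tube, and this becomes more profitable as $n_3$ grows.

3) **Between the two, recovery is exact.** For the class we study, this holds whatever the condition number of the tensor.

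The useful weights therefore form an interval, which closes as $n_3$ or $r_3$ grows. We locate both endpoints up to constants, and with exact constants when $n_3\gg n$ and $1\ll r_3\ll R$. Table 1 compares the resulting rank bounds.

## 2 Notations and Preliminaries

### 2.1 Notations

Tensors have size $n\times n\times n_3$, with frontal slices $X^{(k)}$ and tubes $\mathcal X(i,j,:)$. For $z\in\mathbb R^{n_3}$, put $\mathcal X[z]=\sum_kz_kX^{(k)}$. The tensor $B\otimes z$ has slices $z_kB$. The norms $\|\cdot\|_1,\|\cdot\|_\infty,\|\cdot\|_F$ are entrywise, and $\|\cdot\|,\|\cdot\|_*$ are the matrix spectral and nuclear norms. The projection $\mathcal P_\Omega$ keeps the entries in $\Omega$.

Limits are taken as $n\to\infty$. The parameters $\rho,\nu$ below are fixed, while $n_3,r_3,R,\mu$ may depend on $n$. "W.h.p." means with probability tending to one. The letters $c_1,C$ denote positive absolute constants.

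### 2.2 Adaptive Transformation

A COM $Q=[q_1,\dots,q_{r_3}]$ *represents* $\mathcal X$ if its range contains every tube of $\mathcal X$. Then $\mathcal X=\sum_a\mathcal X[q_a]\otimes q_a$ and $\|\mathcal X\|_Q=\sum_a\|\mathcal X[q_a]\|_*$. For tensors of mode-3 rank at most $r_3$, the learned penalty is

$$\Phi(\mathcal X)=\min\{\|\mathcal X\|_Q:\ Q\in\mathbb R^{n_3\times r_3}\text{ represents }\mathcal X\}. \tag{2}$$

## 3 Limits of Tensor Recovery via ATNN Minimization

### 3.1 Models

We observe $\mathcal Y=\mathcal X_0+\mathcal E_0$. The TRPCA models (12) and (13) of [1] are

$$\text{(known)}\quad\min_{\mathcal X}\ \|\mathcal X\|_L+\lambda\|\mathcal Y-\mathcal X\|_1\quad\text{s.t. } L\text{ represents }\mathcal X, \tag{3}$$

$$\text{(learned)}\quad\min_{\mathcal X}\ F(\mathcal X):=\Phi(\mathcal X)+\lambda\|\mathcal Y-\mathcal X\|_1\quad\text{s.t. }\operatorname{rank}X_{(3)}\le r_3. \tag{4}$$

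The errors have support $\Omega\sim\mathrm{Ber}(\rho)$ and sign tensor $\mathcal S=\mathcal P_\Omega\Sigma$. We treat two sign models, each with two associated constants.

- **Random signs.** $\Sigma$ has independent uniform $\pm1$ entries, independent of $\Omega$, and $0<\rho<1$. Put $p=1-\rho$ and $v=\rho$.
- **Fixed signs.** $\Sigma$ is a deterministic $\pm1$ tensor and $0<\rho<1/2$. Put $p=1-2\rho$ and $v=\rho/(1-\rho)$.

As in [1, 2], the magnitudes are unrestricted. A model *recovers* $\mathcal X_0$ if $\mathcal X_0$ is its unique global minimizer for every $\mathcal E_0$ with sign tensor $\mathcal S$. It *fails* if $\mathcal X_0$ is not a minimizer for some such $\mathcal E_0$.

### 3.2 Incoherence Conditions

The learned transform is not known beforehand. We therefore use conditions that do not depend on which one is selected.

**Definition 1** *Let $\kappa=\mu R/n\le1$. The class $\mathfrak C$ consists of the tensors $\mathcal X_0$ with the following two properties.*

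*(i) There are COMs $U,V\in\mathbb R^{n\times R}$, with squared row norms at most $\kappa$, such that $X_0^{(k)}=UU^TX_0^{(k)}VV^T$ for all $k$.*

*(ii) Some COM $L\in\mathbb R^{n_3\times r_3}$, with squared row norms at most $\nu r_3/n_3$, represents $\mathcal X_0$.*

**Remark 1** *Let $\mathcal X_0\in\mathfrak C$ have mode-3 rank exactly $r_3$. Under every representing COM, it has tubal rank at most $R$ and satisfies the first two incoherence conditions of [1], which involve $\mu$ and $R$ only through their product. The third condition is $\|\mathcal U*_L\mathcal V^T\|_\infty\le\sqrt{\mu R}/n$. (It is printed with a Frobenius norm in [1] but used in this form.) Each entry of this tensor is at most $\kappa$ times the $\ell_1$ norm of a row of the COM, hence at most $\kappa r_3\sqrt{\nu/n_3}$. So the third condition also holds under every representing COM whenever*

$$\nu\mu Rr_3^2\le n_3. \tag{5}$$

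*In that range, our lower bounds are distinct from the known obstruction to robust PCA without the third condition [12].*

### 3.3 Main results

**Theorem 1 (Recovery)** *Let $\mathcal X_0\in\mathfrak C$. In either sign model, w.h.p. model (4) recovers $\mathcal X_0$ for all $\lambda$ with*

$$2\kappa\sqrt{r_3}/p\ \le\ \lambda\ \le\ c_1/\sqrt{n+n_3}. \tag{6}$$

**Theorem 2 (Lower bound)**

*(a) Let $\mu,\nu\ge2$, $R\ge4$ and $4\le r_3\le\min\{R^2,n_3-1\}$. There is $\mathcal X_0\in\mathfrak C$ of mode-3 rank exactly $r_3$ that does not minimize (4) for any $\lambda\le\kappa\sqrt{r_3}/400$ and any $\mathcal E_0$, including $\mathcal E_0=0$. If $U,V$ are prescribed, the same holds for $\lambda\le\sqrt{Rr_3}/(400n)$.*

*(b) For every $\mathcal X_0\in\mathfrak C$ and either sign model, w.h.p. model (4) fails for all $\lambda\ge2/\sqrt{\rho(n+n_3)}$.*

In the range of Theorem 2(a), the largest rank that can be guaranteed on $\mathfrak C$ is therefore

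$$R\asymp\frac{n}{\mu\sqrt{r_3(n+n_3)}},$$

with constants depending only on $\rho$. Even with the most favorable $U,V$, no guarantee can exceed the order $n^2/(r_3(n+n_3))$. For long tubes, we can give the threshold on $\mathfrak C$ exactly.

**Theorem 3 (Sharp threshold)** *Suppose $n_3/n\to\infty$ and $\mu^2R^2r_3n_3/n^2\to\theta\in(0,\infty)$. Fix $\eta\in(0,1)$ and put*

$$\lambda_-=\frac{\kappa\sqrt{r_3}}{p},\qquad\lambda_+=\frac1{\sqrt{vn_3}}.$$

*(a) For every $\mathcal X_0\in\mathfrak C$, w.h.p. model (4) recovers $\mathcal X_0$ for all $\lambda\in[(1+\eta)\lambda_-,(1-\eta)\lambda_+]$.*

*(b) Suppose also that $\mu,\nu\ge2$, $r_3\to\infty$ and $r_3=o(R)$. For fixed signs, take $\Sigma\equiv1$. There is $\mathcal X_0\in\mathfrak C$ of mode-3 rank exactly $r_3$ for which, w.h.p., model (4) fails for all $\lambda\le(1-\eta)\lambda_-$ and all $\lambda\ge(1+\eta)\lambda_+$.*

*Hence some weight succeeds if $\theta<\theta^*$, and in case (b) every weight fails if $\theta>\theta^*$, where*

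$$\theta^*=\frac{p^2}{v}=\begin{cases}(1-\rho)^2/\rho&\text{for random signs},\\ (1-\rho)(1-2\rho)^2/\rho&\text{for fixed signs}.\end{cases} \tag{7}$$

**Remark 2** *In part (b), eventually $\mu Rr_3^2\le\mu^2R^2r_3=O(n^2/n_3)=o(n_3)$. Thus (5) holds, and adding the third incoherence condition of [1] does not move the threshold.*

The next theorem shows that the decline with $n_3$ comes from learning the transform without restriction.

**Theorem 4 (Known or constrained transform)** *Let $\mathcal X_0\in\mathfrak C$, $\kappa\log(nn_3)\to0$ and $\lambda\ge3\kappa r_3\sqrt{\nu/n_3}/p$. In either sign model, the following hold w.h.p.*

*(a) Model (3), with the $L$ of Definition 1, recovers $\mathcal X_0$ if $\lambda\le c_1/\sqrt n$.*

*(b) If (2) is restricted to COMs with squared row norms at most $\nu r_3/n_3$, the resulting learned model recovers $\mathcal X_0$ if $\lambda\le c_1/\sqrt{n+n_3}$.*

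**Remark 3** *Take $R=r_3=4$ and $\mu=\nu=2$. Once $n_3$ exceeds a constant (depending on $\rho$) times $n^2$, model (4) fails on some member of $\mathfrak C$ for every $\lambda$. Both models of Theorem 4 still recover that tensor, provided $\log n_3=o(n)$.*

## 4 A Counterexample on Clean Data

Let $n=n_3=64k^2$ with $k\ge128$, and let $r_3=16$ and $R=16k=2\sqrt n$. Split $\{1,\dots,n\}$ into $R$ blocks of size $4k$, and split the blocks into 16 equal families. Let $B_a$ be the orthogonal projector onto the span of the block indicators in family $a$, and let $\bar B$ be the mean of the $B_a$. Let $L$ have normalized indicator columns $l_a$ on disjoint sets of size $\lfloor(n_3-1)/16\rfloor$ that avoid the last coordinate. Define

$$\mathcal X_0=\sum_{a=1}^{16}(B_a-0.95\,\bar B)\otimes l_a. \tag{8}$$

This tensor lies in $\mathfrak C$ with $\mu=1$ and $\nu=2$, and (5) holds. For large $k$, it therefore meets the hypotheses of Theorem 2 in [1] under every representing COM.

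**Proposition 1** *Let $\mathcal E_0=0$ and use the weight $\lambda=1/\sqrt n$ prescribed in [1]. Then $\mathcal X_0$ is the unique minimizer of (3), but every minimizer $\hat{\mathcal X}$ of (4) satisfies $\|\hat{\mathcal X}-\mathcal X_0\|_F\ge0.02\|\mathcal X_0\|_F$.*

The reason is that placing about $4\bar B$ in the last frontal slice makes a new COM available. Under it, the transformed slices are the $B_a$ themselves.

## 5 Conclusion

For tensors with common incoherent row and column spaces, we determined the worst-case rank limit of TRPCA with a learned COM. The limit is optimal up to constants in the range of Theorem 2, and exact in the regime of Theorem 3. It scales as $r_3^{-1/2}$, which answers for this class the question in [1] about the mode-3 rank. Unlike our guarantee for a known COM, it falls as slices are added.

**Limitations** The thresholds are worst-case over $\mathfrak C$, and random tensors may behave better. Failure at large $\lambda$ uses errors of large magnitude. The results concern global minimizers for TRPCA. They do not address the ADMM iterates or tensor completion.

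---

# Supplementary Material

Section A collects tools. Sections B and C prove the recovery theorems and the lower bounds. Section D proves the remaining lemmas.

## A Notations and Preliminaries

Put $\ell=\log(nn_3)$. Let $\mathcal H_\perp$ have slices $(I-UU^T)H^{(k)}(I-VV^T)$. Let $\mathcal H_J$ keep the slices indexed by $J$ and set the others to zero. Define

$$\|\mathcal W\|_\sigma=\max_{\|z\|_2=1}\|\mathcal W[z]\|,\qquad N(\mathcal H)=\max_{\|\mathcal W\|_\sigma\le1}\langle\mathcal W,\mathcal H_\perp\rangle.$$

If $Q$ represents $\mathcal H_\perp$, then $\langle\mathcal W,\mathcal H_\perp\rangle=\sum_a\langle\mathcal W[q_a],\mathcal H_\perp[q_a]\rangle$, so $N(\mathcal H)\le\|\mathcal H_\perp\|_Q$.

We use two standard facts. In both, $\xi$ has independent mean-zero entries in $[-1,1]$ and $q\ge1$.

**Fact 1** (Hoeffding's inequality and a union bound) *If $a_1,\dots,a_K$ have Euclidean norm at most $s$, then $\max_j|\langle a_j,\xi\rangle|$ has $L^q$ norm at most $Cs\sqrt{q+\log K}$.*

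**Fact 2** (Symmetrization and contraction [14, Lemma 6.3 and Theorem 4.12]) *For a bounded set $T$ and independent uniform signs $\varepsilon_i$,*

$$\Big\|\sup_{x\in T}\Big|\sum_i\xi_i|x_i|\Big|\Big\|_{L^q}\le4\Big\|\sup_{x\in T}|\langle\varepsilon,x\rangle|\Big\|_{L^q}.$$

By convexity of the absolute value,

$$\|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\ge\|\mathcal P_{\Omega^c}\mathcal H\|_1-\langle\mathcal S,\mathcal H\rangle, \tag{9}$$

with equality if $|\mathcal E_0|\ge|\mathcal H|$ on $\Omega$. Put $\Xi=\mathcal S$ for random signs, and $\Xi=\mathcal S-\frac{\rho}{1-\rho}\mathcal P_{\Omega^c}\Sigma$ for fixed signs. In both cases, $\Xi$ has independent entries in $[-1,1]$ with mean zero and variance $v$. Inequality (9) gives

$$\|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\ge\frac p{1-\rho}\|\mathcal P_{\Omega^c}\mathcal H\|_1-\langle\Xi,\mathcal H\rangle. \tag{10}$$

## B The Proof of the Recovery Theorems

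### B.1 Two Lemmas

The first lemma compares tensors that are represented by different COMs. It takes the place of a dual certificate.

**Lemma 1** *Let $\mathcal X_0\in\mathfrak C$, let $Q$ represent $\mathcal X$, and put $\mathcal H=\mathcal X-\mathcal X_0$. There are a COM $L'=LO$ with $O$ orthogonal, and numbers $w_k\ge0$, such that*

$$\|\mathcal X\|_Q\ge\|\mathcal X_0\|_{L'}+\|\mathcal H_\perp\|_Q-\kappa\sqrt{r_3}\sum_kw_k\|H^{(k)}\|_1, \tag{11}$$

$$w_k\le\min\{\sqrt2,\ \|L_{k,:}\|_2+\|Q_{k,:}\|_2\},\qquad\sum_kw_k^2\le2r_3.$$

*Moreover, $\|\mathcal X\|_Q\ge\|\mathcal X_0\|_{L'}-\sqrt{2Rr_3}\,\|\mathcal H\|_F$. If $Q=L$, then $L'=L$.*

For the second lemma, write $\Delta(\mathcal H)=\big|\|\mathcal P_{\Omega^c}\mathcal H\|_1-(1-\rho)\|\mathcal H\|_1\big|$.

**Lemma 2** *Fix an integer $1\le s\le n_3$. W.h.p. the following hold for all $\mathcal H$.*

*(a) $|\langle\Xi,\mathcal H\rangle|\le C\sqrt{\kappa\ell}\,\|\mathcal H\|_1+\|\Xi\|_\sigma N(\mathcal H)$, and $\|\Xi\|_\sigma\le C\sqrt{n+n_3}$. If $n=o(n_3)$, then $\|\Xi\|_\sigma\le(1+o(1))\sqrt{vn_3}$.*

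*(b) For all $J$ with $|J|\le s$,*

$$\Delta(\mathcal H_J)\le C\sqrt{\kappa\ell}\,\|\mathcal H\|_1+C\sqrt{n+s\log(en_3/s)}\,N(\mathcal H).$$

*(c) If $\ell\le n$ and $L$ represents $\mathcal H$, then $|\langle\Xi,\mathcal H\rangle|+\Delta(\mathcal H)\le C\sqrt{\kappa\ell}\,\|\mathcal H\|_1+C\sqrt n\,\|\mathcal H_\perp\|_L$.*

### B.2 Proof of Theorem 1

We may assume that the interval (6) is nonempty. Then $\kappa=O((n+n_3)^{-1/2})$, so $\kappa\ell\to0$. By (10) and Lemma 2(a),(b) with $s=n_3$,

$$\|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\ge(p-o(1))\|\mathcal H\|_1-C\sqrt{n+n_3}\,N(\mathcal H). \tag{12}$$

Let $\mathcal X\ne\mathcal X_0$ be feasible, and let $Q$ attain $\Phi(\mathcal X)$. Apply (11) with $w_k\le\sqrt2$ and $\|\mathcal X_0\|_{L'}\ge\Phi(\mathcal X_0)$. This gives

$$F(\mathcal X)-F(\mathcal X_0)\ge\big(\lambda(p-o(1))-\kappa\sqrt{2r_3}\big)\|\mathcal H\|_1+\big(1-C\lambda\sqrt{n+n_3}\big)N(\mathcal H).$$

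By (6), the right side is positive if $c_1\le1/C$. ∎

### B.3 Proof of Theorem 3(a)

Since $\kappa^2r_3n_3$ is bounded and $\kappa\ge1/n$, we have $\kappa\ell\to0$ and $r_3=O(n^2/n_3)=o(n_3)$. Hence $w_k\le1+\sqrt{\nu r_3/n_3}=1+o(1)$ in Lemma 1.

Fix a small $\epsilon>0$. Given a feasible $\mathcal X\neq\mathcal X_0$ with optimal $Q$, let $J=\{k:w_k>\epsilon\}$. Then $|J|\le s:=\lceil2r_3/\epsilon^2\rceil=o(n_3)$, and

$$\sum_kw_k\|H^{(k)}\|_1\le(1+o(1))\|\mathcal H_J\|_1+\epsilon\|\mathcal H\|_1. \tag{13}$$

Next, split the clean entries as

$$\|\mathcal P_{\Omega^c}\mathcal H\|_1\ge(1-2\epsilon)\|\mathcal P_{\Omega^c}\mathcal H_J\|_1+2\epsilon\|\mathcal P_{\Omega^c}\mathcal H\|_1.$$

Apply Lemma 2(b) to the first term with this $s$, for which $n+s\log(en_3/s)=o(n_3)$. Apply it to the second term with $n_3$ in place of $s$. Together with (10) and Lemma 2(a), this yields

$$\|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\ge(1-2\epsilon)p\|\mathcal H_J\|_1+(2\epsilon p-o(1))\|\mathcal H\|_1-(\sqrt v+C\epsilon+o(1))\sqrt{n_3}\,N(\mathcal H).$$

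The assumption on $\lambda$ says that $\kappa\sqrt{r_3}\le\lambda p/(1+\eta)$ and $\lambda\sqrt{vn_3}\le1-\eta$. Combining the last display with (11) and (13), we get

$$\begin{aligned}F(\mathcal X)-F(\mathcal X_0)\ge{}&\lambda p\Big(1-2\epsilon-\frac{1+o(1)}{1+\eta}\Big)\|\mathcal H_J\|_1+\lambda(\epsilon p-o(1))\|\mathcal H\|_1\\&+\big(\eta-C\epsilon/\sqrt v-o(1)\big)N(\mathcal H).\end{aligned}$$

The $o(1)$ terms are uniform in $\mathcal X$ and $\lambda$. If $\epsilon$ is small in terms of $\eta$ and $v$, all three coefficients are eventually positive. ∎

### B.4 Proof of Theorem 4

In both models, every allowed $Q$ gives $w_k\le2\sqrt{\nu r_3/n_3}$. The term subtracted in (11) is therefore at most $\frac23\lambda p\|\mathcal H\|_1$. The COM $L'$ is also allowed: it equals $L$ in (a), and has the row norms of $L$ in (b).

For (b), use (12) as in Section B.2. For (a), note that $\ell=o(1/\kappa)=o(n)$. Lemma 2(c) then gives (12) with last term $C\sqrt n\,\|\mathcal H_\perp\|_L$, and we conclude in the same way. ∎

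## C The Proof of the Lower Bounds

### C.1 Inventing a Slice

A *design* is a linear map $M:\mathbb R^{r_3}\to\mathbb R^{R\times R}$ together with a unit vector $u$, such that $M(u)$ is a positive multiple of a nonzero diagonal projector. With $\Pi=I-uu^T$, its *gain* is

$$g=\frac{\min_{(o_a)}\sum_a\|M(\Pi o_a)\|_*-\sum_a\|M(e_a)\|_*}{\sqrt{r_3}\,\operatorname{tr}M(u)}, \tag{14}$$

where $(o_a)$ ranges over the orthonormal bases of $\mathbb R^{r_3}$.

**Lemma 3** *Let $(M,u)$ be an injective design, $0<\delta<1$ and $r_3<n_3$. Let $U,V$ be as in Definition 1, and let $\nu\ge2$. There is $\mathcal X_0\in\mathfrak C$ of mode-3 rank exactly $r_3$ such that*

$$\mathcal X_1=\mathcal X_0+B\otimes e_{n_3},\qquad B=\sqrt{1-\delta^2}\;UM(u)V^T,$$

*is feasible for (4) and satisfies $\Phi(\mathcal X_1)\le\Phi(\mathcal X_0)-(g-\delta)\sqrt{r_3}\operatorname{tr}M(u)$.*

**Proof** Let $L$ have normalized indicator columns on disjoint sets of size $\lfloor(n_3-1)/r_3\rfloor\ge n_3/(2r_3)$ that avoid the last coordinate. Put $\Psi=\Pi+\delta uu^T$ and

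$$\mathcal X_0=\sum_aUM(e_a)V^T\otimes L\Psi e_a.$$

Since $M\Psi$ is injective, $\mathcal X_0$ has mode-3 rank $r_3$. Its representing COMs are therefore the matrices $LO$ with $O$ orthogonal. We have $\mathcal X_0[Lo]=UM(\Psi o)V^T$ and $\sum_a|\langle u,o_a\rangle|\le\sqrt{r_3}$, so

$$\Phi(\mathcal X_0)\ge\min_{(o_a)}\sum_a\|M(\Pi o_a)\|_*-\delta\sqrt{r_3}\operatorname{tr}M(u).$$

Now complete the contraction $L\Psi$ to an isometry, as in a Naimark dilation:

$$Q=L\Psi+\sqrt{1-\delta^2}\,e_{n_3}u^T.$$

Then $Q^TQ=\Psi^2+(1-\delta^2)uu^T=I$ and $\mathcal X_1=\sum_aUM(e_a)V^T\otimes q_a$. Hence $\Phi(\mathcal X_1)\le\sum_a\|M(e_a)\|_*$, and (14) finishes the proof. ∎

**Lemma 4** *(a) If $R\ge4$ and $4\le r_3\le R^2$, there is an injective design with $g>1/100$ and $\operatorname{rank}M(u)\ge R/2$.*

*(b) If $r_3\to\infty$ and $r_3=o(R)$, there are injective designs with $g\ge1-o(1)$.*

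We will use the *block choice* $U=V$, whose columns are normalized indicators of $R$ disjoint sets of size $b=\lceil1/\kappa\rceil\le2/\kappa$. These sets fit when $\mu\ge2$. With this choice, all nonzero entries of $B$ are equal and positive, there are at least $b^2$ of them, and

$$\|B\|_1\le b\operatorname{tr}M(u). \tag{15}$$

### C.2 Fitting the Errors

**Lemma 5** *Let $\mathcal W\ne0$ be obtained from $\mathcal S$ by setting some entries to zero. Suppose that it is feasible and that $\Phi(\mathcal W)\le\lambda_0\|\mathcal W\|_1$. Let $\lambda_1>\lambda_0$. For $\mathcal E_0=\tau\mathcal S$ with $\tau$ sufficiently large, $\mathcal X_0$ does not minimize (4) for any $\lambda\ge\lambda_1$.*

**Proof** We have $\|\mathcal Y-\tau\mathcal W\|_1\le\|\mathcal X_0\|_1+\|\mathcal E_0\|_1-\tau\|\mathcal W\|_1$. Therefore

$$F(\tau\mathcal W)-F(\mathcal X_0)\le\lambda\big(\|\mathcal X_0\|_1-\tau(1-\lambda_0/\lambda_1)\|\mathcal W\|_1\big),$$

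which is negative for large $\tau$. ∎

### C.3 Proof of Theorem 2

(a) Use Lemmas 3 and 4(a) with $\delta=1/200$. For any $\mathcal E_0$, the triangle inequality gives

$$F(\mathcal X_1)-F(\mathcal X_0)<\lambda\|B\|_1-\sqrt{r_3}\operatorname{tr}M(u)/200.$$

With the block choice, (15) proves the first claim. For prescribed $U,V$, use instead

$$\|B\|_1\le n\|M(u)\|_F\le n\sqrt{2/R}\operatorname{tr}M(u).$$

(b) Let $\mathcal W$ keep one tube of $\mathcal S$ if $n_3\ge n$, and one row of one frontal slice otherwise. Then $\Phi(\mathcal W)\le\|\mathcal W\|_F=\|\mathcal W\|_1^{1/2}$. W.h.p. $\|\mathcal W\|_1\ge\rho(n+n_3)/3$. Apply Lemma 5 with $\lambda_0=\sqrt{3/(\rho(n+n_3))}$. ∎

### C.4 Proof of Theorem 3(b)

Use Lemmas 3 and 4(b) with the block choice and $\delta\to0$. Since $\kappa\to0$, we have $b=(1+o(1))/\kappa\to\infty$. Let $\mathcal E_0=\tau\mathcal S$ with $\tau$ large.

**Small weights.** For $\mathcal H=B\otimes e_{n_3}$, equality holds in (9). By the law of large numbers, its right side is $(p+o(1))\|B\|_1$ w.h.p. So

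$$F(\mathcal X_1)-F(\mathcal X_0)\le\big((1+o(1))\lambda p/\kappa-(1-o(1))\sqrt{r_3}\big)\operatorname{tr}M(u).$$

This is negative for all $\lambda\le(1-\eta)\lambda_-$.

**Large weights.** Let $\mathcal W$ keep the tubes $\mathcal S(1,j,:)$ with $j\le r_3$, and let $A\in\mathbb R^{r_3\times n_3}$ have these tubes as rows. Taking the right singular vectors of $A$ as the COM gives $\Phi(\mathcal W)\le\|A\|_*$. W.h.p. $\|A\|_1=(1+o(1))\rho r_3n_3$.

For random signs, $\|A\|_*\le\sqrt{r_3}\|A\|_F=(1+o(1))r_3\sqrt{\rho n_3}$. For $\Sigma\equiv1$, we use $r_3\to\infty$ to get, w.h.p.,

$$\|A\|_*\le\sqrt{r_3}\,\|A-\rho\mathbf 1\mathbf 1^T\|_F+\rho\sqrt{r_3n_3}=(1+o(1))\,r_3\sqrt{\rho(1-\rho)n_3}.$$

In both cases, $\Phi(\mathcal W)\le(1+o(1))\lambda_+\|\mathcal W\|_1$, and Lemma 5 applies. Finally, $(\lambda_-/\lambda_+)^2\to\theta v/p^2$, which gives (7). ∎

### C.5 Proof of Proposition 1

For model (3), Lemma 1 gives $\|\mathcal X\|_L\ge\|\mathcal X_0\|_L-32\kappa\sqrt{2/n}\,\|\mathcal H\|_1$. Since $\kappa=1/(4k)$, this coefficient is less than $\lambda$. So $\mathcal X_0$ is the unique minimizer.

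The tensor (8) is that of Lemma 3, with $b=4k$, $\delta=0.05$, and the diagonal design of Section D.3 with $d=16$. By (17), $g-\delta\ge0.275$. Also $\operatorname{tr}M(u)=R/4$ and $\lambda b=1/2$. Hence

$$\Phi(\hat{\mathcal X})\le F(\mathcal X_1)\le\Phi(\mathcal X_0)-(1.1-0.5)R/4.$$

The last inequality of Lemma 1 now gives $\sqrt{32R}\,\|\hat{\mathcal X}-\mathcal X_0\|_F\ge0.15R$. Since $\|\mathcal X_0\|_F\le\sqrt R$, the claim follows. ∎

## D Proof of Some Lemmas

### D.1 Proof of Lemma 1

Take a polar decomposition $L^TQ=OD$, with $O$ orthogonal and $D\succeq0$, and put $L'=LO$. This is the usual alignment of two subspaces [13]. It gives $L'^TQ=Q^TL'=D$. Define

$$Z=(L'+Q)(I+D)^{-1},\qquad w_k=\|Z_{k,:}\|_2.$$

Then $L'^TZ=Q^TZ=I$ and $Z^TZ=2(I+D)^{-1}\preceq2I$. Together with $\|(I+D)^{-1}\|\le1$, this gives the stated bounds on $w_k$.

Because $Q$ represents $\mathcal X$ and $Q^Tz_a=e_a$, we have $\mathcal X[z_a]=\mathcal X[q_a]$. Likewise $\mathcal X_0[z_a]=\mathcal X_0[l'_a]$. Thus

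$$\mathcal X[q_a]=\mathcal X_0[l'_a]+\mathcal H[z_a].$$

The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Since $\mathcal X_\perp=\mathcal H_\perp$, this gives

$$\|\mathcal X[q_a]\|_*\ge\|\mathcal X_0[l'_a]\|_*-\|U^T\mathcal H[z_a]V\|_*+\|\mathcal H_\perp[q_a]\|_*.$$

For any matrix $A$, we have $\|U^TAV\|_*\le\sum_{ij}|A_{ij}|\|U_{i,:}\|_2\|V_{j,:}\|_2\le\kappa\|A\|_1$. Moreover,

$$\sum_a\|\mathcal H[z_a]\|_1\le\sum_k\|Z_{k,:}\|_1\|H^{(k)}\|_1\le\sqrt{r_3}\sum_kw_k\|H^{(k)}\|_1.$$

Summing over $a$ proves (11). For the Frobenius bound, use instead $\sum_a\|U^T\mathcal H[z_a]V\|_*\le\sqrt{Rr_3}\,\|Z\|\,\|\mathcal H\|_F$. ∎

### D.2 Proof of Lemma 2

Let $\xi$ be any tensor with independent mean-zero entries in $[-1,1]$, and put $d_s=n+s\log(en_3/s)\ge\ell$. The map $\mathcal H\mapsto\mathcal H_\perp$ is an orthogonal projection acting on each slice, so

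$$|\langle\xi,\mathcal H_J\rangle|\le\|\xi-\xi_\perp\|_\infty\|\mathcal H\|_1+\|\xi_J\|_\sigma N(\mathcal H). \tag{16}$$

We bound the two random factors in $L^\ell$. By Markov's inequality, a variable exceeds $e$ times its $L^\ell$ norm with probability at most $1/(nn_3)$.

Each entry of $\xi-\xi_\perp$ is a linear form in $\xi$ whose coefficient vector has squared norm at most $\|U_{i,:}\|_2^2+\|V_{j,:}\|_2^2\le2\kappa$. By Fact 1, $\|\xi-\xi_\perp\|_\infty$ has $L^\ell$ norm at most $C\sqrt{\kappa\ell}$.

The norm $\|\xi_J\|_\sigma$ is at most twice the maximum of the trilinear form over $1/6$-nets of the three unit spheres. These nets give at most $13^{2n+s}$ triples, and there are at most $(en_3/s)^s$ sets $J$. By Fact 1, $\max_{|J|\le s}\|\xi_J\|_\sigma$ has $L^\ell$ norm at most $C\sqrt{d_s}$.

**Proof of (a).** The first two claims are the case $\xi=\Xi$, $s=n_3$. For the third, write

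$$\|\Xi\|_\sigma^2=\max_{\|x\|_2=\|y\|_2=1}\sum_k(x^T\Xi^{(k)}y)^2.$$

For fixed $x,y$, the summands are independent, have mean $v$, and have bounded sub-exponential norm. Fix $\epsilon\in(0,1/4)$. By Bernstein's inequality [15, Corollary 5.17], the sum exceeds $(1+\epsilon)vn_3$ with probability at most $2e^{-c(\epsilon,v)n_3}$. Since $n=o(n_3)$, we may take a union bound over two $\epsilon$-nets of size at most $(3/\epsilon)^n$. Thus w.h.p. $\|\Xi\|_\sigma\le(1-2\epsilon)^{-1}\sqrt{(1+\epsilon)vn_3}$, and $\epsilon$ was arbitrary.

**Proof of (b).** Apply Fact 2 with $\xi=\mathbf 1_{\Omega^c}-(1-\rho)$ and

$$T=\{\mathcal H_J:\ |J|\le s,\ \sqrt{\kappa\ell}\,\|\mathcal H\|_1+\sqrt{d_s}\,N(\mathcal H)\le1\}.$$

By (16) and the two moment bounds for uniform signs, the right side of Fact 2 is at most $C$ when $q=\ell$. Markov's inequality and homogeneity give (b).

**Proof of (c).** If $L$ represents $\mathcal H$ and $J$ contains all slices, the last term of (16) may be replaced by $\max_a\|\xi[l_a]\|\cdot\|\mathcal H_\perp\|_L$. Applying Fact 1 to at most $r_3\,13^{2n}$ linear forms shows that this maximum has $L^\ell$ norm at most $C\sqrt{n+\ell}\le C\sqrt{2n}$. This bounds $\langle\Xi,\mathcal H\rangle$. To bound $\Delta$, repeat the proof of (b) with $T$ the set of tensors represented by $L$ that satisfy $\sqrt{\kappa\ell}\,\|\mathcal H\|_1+\sqrt n\,\|\mathcal H_\perp\|_L\le1$. ∎

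### D.3 Proof of Lemma 4

In each construction, $M(f)$ depends only on the first $d\le r_3$ coordinates of $f$, and $u$ is the normalized indicator of those coordinates. The first $d$ coordinates of $\Pi o$ then sum to zero for every $o$.

We need not check injectivity. Since $r_3\le R^2$, an arbitrarily small change of $M$ on $u^\perp$ makes it injective. This leaves $M(u)$ unchanged, and $g$ is continuous in $M$.

**Proof of (a).** A vector $f$ with zero sum has positive and negative parts of equal $\ell_1$ norm, so $\|f\|_1\ge\sqrt2\|f\|_2$. Applied to eigenvalues, this gives $\|A\|_*\ge\sqrt2\|A\|_F$ for every symmetric $A$ of trace zero.

*Diagonal design: $r_3\le R$ or $R<24$.* Put $d=\min\{r_3,R\}\ge4$, so that $d/r_3\ge1/24$. Let $M(e_1),\dots,M(e_d)$ be diagonal projectors with disjoint supports of size $s=\lfloor R/d\rfloor$. Then $M(u)$ has rank $sd\ge R/2$ and trace $s\sqrt d$.

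Let $f_a$ consist of the first $d$ coordinates of $\Pi o_a$. We have $\|f_a\|_2\le1$ and $\sum_a\|f_a\|_2^2=d-1$. Therefore $\sum_a\|M(\Pi o_a)\|_*=s\sum_a\|f_a\|_1\ge s\sqrt2(d-1)$, and

$$g\ge\big(\sqrt2(1-1/d)-1\big)\sqrt{d/r_3}>1/100. \tag{17}$$

*Rank-one design: $r_3>R\ge24$.* Put $j=\min\{\lfloor r_3/R\rfloor,\lfloor R/4\rfloor\}$ and $d=jR\ge r_3/8$. Let $x_1,\dots,x_d$ be the union of $j$ independent Haar orthonormal bases of $\mathbb R^R$, and set $M(e_a)=x_ax_a^T$. Then $M(u)=(\sqrt d/R)I$, and $M(\Pi e_a)=x_ax_a^T-I/R$ for $a\le d$.

Let $\Gamma$ be the Gram matrix of the matrices $M(\Pi e_a)$. For $a,a'\le d$, its entries are $\langle x_a,x_{a'}\rangle^2-1/R$, and its other entries vanish. Each of its $j$ diagonal blocks is a projector of rank $R-1$. An entry between different bases has second moment $3/(R(R+2))-1/R^2\le2/R^2$. Hence $\operatorname{tr}\Gamma=j(R-1)$, and for some choice of the bases

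$$\operatorname{tr}\Gamma^2\le j(R-1)+2j(j-1)\le\tfrac32j(R-1).$$

Put $\gamma_a=o_a^T\Gamma o_a=\|M(\Pi o_a)\|_F^2$. Then $\sum_a\gamma_a=\operatorname{tr}\Gamma$ and $\sum_a\gamma_a^2\le\operatorname{tr}\Gamma^2$. Hölder's inequality gives

$$\sum_a\|M(\Pi o_a)\|_*\ge\sqrt2\sum_a\sqrt{\gamma_a}\ge\sqrt2\,\frac{(\operatorname{tr}\Gamma)^{3/2}}{(\operatorname{tr}\Gamma^2)^{1/2}}\ge\frac2{\sqrt3}\,j(R-1)\ge1.1\,d.$$

So $g\ge0.1\sqrt{d/r_3}>1/100$.

**Proof of (b).** The idea is to add diagonal entries that vanish at $u$ but make it costly to rotate the standard basis. Let $t=\lfloor\min\{\sqrt{r_3},R/r_3\}\rfloor\to\infty$ and $d=t\lfloor r_3/t\rfloor=(1-o(1))r_3$. Split $\{1,\dots,d\}$ into groups of size $t$. For $f\in\mathbb R^d$, let $M(f)$ be diagonal with entries

$$f_a\quad(a\le d),\qquad\frac{24}{t-1}(f_a-f_{a'})\quad(a<a'\text{ in the same group}),$$

padded with zeros. There are at most $dt\le R$ such entries. We have $\|M(e_a)\|_*=25$ for $a\le d$, and $M(u)$ is a multiple of a projector with trace $\sqrt d$.

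Let $f$ have zero sum. Subtract a median of $f$ on each group to obtain $h$. Put $\alpha=\|h\|_\infty$ and $\beta=\|h\|_1-\alpha$. We need three estimates.

First, with $c=\sqrt2-1$ we have $2c+c^2=1$, so

$$\|h\|_2^2\le\alpha^2+\beta\min\{\alpha,\beta\}\le(\alpha+c\beta)^2. \tag{18}$$

Second, the zero sum gives $\|f\|_\infty\le\|f\|_1/2$, and each median has absolute value at most $2\|f\|_1/t$. Hence

$$\|f\|_1\ge\frac{2\alpha}{1+4/t}. \tag{19}$$

Third, within a group let $s_\pm(x)=\#\{a:\pm h_a>x\}$ for $x>0$. Then $s_\pm\le t/2$, and

$$\sum_{a<a'}|f_a-f_{a'}|=\int_0^\infty\big(s_+(t-s_+)+s_-(t-s_-)\big)\,dx.$$

For $t\ge22$ and $1\le s\le t/2$, we have $s(t-s)/(t-1)\ge0.45s+0.55$. Indeed, the left side is concave in $s$, and the inequality holds at both endpoints. For every $x<\alpha$, some level set in some group is nonempty. Summing over the groups therefore gives

$$\frac1{t-1}\sum_{\text{groups}}\ \sum_{a<a'}|f_a-f_{a'}|\ge0.45\|h\|_1+0.55\alpha=\alpha+0.45\beta. \tag{20}$$

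Since $24\cdot0.45\ge26c$, estimates (18)–(20) imply

$$\|M(f)\|_*\ge\Big(24+\frac2{1+4/t}\Big)(\alpha+c\beta)\ge(26-8/t)\|h\|_2.$$

Let $P$ be the orthogonal projector in $\mathbb R^{r_3}$ onto the vectors supported on the first $d$ coordinates that have zero sum on every group. It has rank $d(1-1/t)$ and satisfies $P\Pi=P$. If $f$ consists of the first $d$ coordinates of $\Pi o_a$, then $\|h\|_2\ge\|Po_a\|_2\ge\|Po_a\|_2^2$. Consequently, for every orthonormal basis,

$$\sum_a\|M(\Pi o_a)\|_*\ge(26-8/t)\,d\,(1-1/t)=(26-o(1))d.$$

Subtracting $25d$ and dividing by $\sqrt{r_3d}$ gives $g\ge1-o(1)$. ∎
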